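# On Minimax Estimation of Peaked Intensity Functions by Tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a scale free bias inequality for mass preserving estimators of an integrable Poisson intensity function $\lambda$ on $\mathbb R^d$, including the Delaunay and Voronoi estimators. For $d\ge3$, the integrated absolute bias is at most a constant times the total variation of the Hessian of $\lambda^{1-2/d}$. In the plane, it stays bounded as the expected number of points $n$ grows, provided $\Delta\log\lambda$ is a finite measure and two borderline cases are excluded. These conditions admit power law peaks and tails of every integrable exponent, and finite sums of them at arbitrary scales. Splitting the pattern into a data driven number of groups and adding their estimators attains the minimax $L^1$ rate $n^{-2/(d+4)}$ on the corresponding classes. On the same classes, fixed bandwidth kernel estimators are not uniformly consistent and the nearest neighbour estimator loses a power of $\log n$. The bias and risk bounds extend to replicated non-Poisson patterns with bounded pair correlation. The rates refer to observation on the whole space; a window adds an explicit edge term.

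## 1 Introduction

Let $\Phi$ be a simple point process on $\mathbb R^d$, $d\ge2$, whose intensity function $\lambda$ has a finite, positive integral $n$, and put $f=\lambda/n$. Van Lieshout (2012) placed kernel and tessellation estimators of $\lambda$ in one class, the *general weight function estimators*

$$\hat\lambda(x_0;\Phi)=\sum_{x\in\Phi}g(x_0;x,\Phi),\tag{1}$$

in which each $g(\cdot;x,\Phi)$ is a probability density. They are *mass preserving*: they integrate to the number of points. She proved that the Delaunay tessellation field estimator (DTFE) of Schaap and Van de Weygaert (2000) is unbiased for a stationary Poisson process, with variance proportional to $\lambda^2$. From simulations on the line she inferred that it is the better tool when peaks matter. Our aim is to turn that recommendation into a theorem. We measure errors in the norm $\|\cdot\|_1$ of $L^1(\mathbb R^d)$, which does not depend on the unit of length and allows arbitrarily steep integrable peaks.

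For inhomogeneous processes, Barr and Schoenberg (2010) showed approximate ratio-unbiasedness of the planar Voronoi estimator of Ord (1978), and Chan and Hamaus (2021) gave approximate bias calculations. Moradi et al. (2019) reduced the variance of the Voronoi estimator by averaging over independent thinnings, and gave a pointwise bias bound. We know of no published minimax result for these estimators.

More is known about their competitors. Van Lieshout (2020, 2021) derived pointwise expansions for kernel estimators, with fixed bandwidth and with that of Abramson (1982), for smooth intensities and replicated patterns. Linear estimators are suboptimal for functions of inhomogeneous smoothness (Donoho et al. 1996), and on $\mathbb R^d$ ordinary smoothness does not even guarantee uniform $L^1$ consistency (see Goldenshluger and Lepski 2014). Closest to our aim is Zhao and Lai (2022). For bounded densities with pointwise derivative bounds and light enough tails, they showed that a truncated nearest neighbour estimator comes within a factor $\log^2n$ of the rate $n^{-2/(d+4)}$.

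We assume no bound on $f$ and no moments. Instead we control a single scale invariant roughness functional, and we obtain the rate $n^{-2/(d+4)}$ without a logarithm. Mass preservation is what makes this possible. It reduces the problem to one-sided local estimates, and it cancels a second order term whose integral diverges.

Section 2 defines the estimators, and Section 3 states the bias inequality and the minimax theorem. Section 4 treats power law peaks and makes the comparison with kernel and nearest neighbour estimators. Section 5 discusses the limits of the results. The proofs are in three appendices.

We write $b(x,r)$ for an open ball, $b_r=b(0,r)$ and $\omega_d=|b_1|$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$ and $g$, and may change from line to line.

## 2 Mass Preserving Split Estimators

All patterns $\varphi$ are locally finite and in general quadratic position, and are either finite or have convex hull $\mathbb R^d$. Put $F(\varphi)=\hat\lambda(0;\varphi)$, and let $\Pi$ be a Poisson process of unit intensity. Fix $\theta\in(0,1/4]$. Call $\varphi$ *$r$-dense* if it meets every open ball of radius $\theta r$ contained in $b_r$. A measurable weight function $g\ge0$ is *admissible* if it has the following properties.

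- **(W1)** $\int g(x_0;x,\varphi)\,dx_0=1$ for all $x\in\varphi$.
- **(W2)** If $\varphi$ has more than $d$ points and $S$ is a similarity with ratio $s$, then $g(Sx_0;Sx,S\varphi)=s^{-d}g(x_0;x,\varphi)$.
- **(W3)** If $\varphi$ is $r$-dense, then $F(\varphi)=F(\varphi\cap b_r)$.
- **(W4)** For some $p>1$, both $\mathbb EF(\Pi)^{2p}$ and $\sup_y\mathbb EF(\Pi\cup\{y\})^p$ are finite.

The DTFE spreads the mass of $x$ uniformly over the interiors of the Delaunay cells with vertex $x$. Its linearly interpolated version weights these cells by $d+1$ times the barycentric coordinate of $x$. The Voronoi estimator spreads the mass uniformly over the Voronoi cell $C(x\mid\varphi)$, which we intersect with the convex hull of $\varphi$. For patterns of at most $d$ points, any probability density may be used.

**Lemma 1** *For $d\ge2$, these three weight functions are admissible.*

By (W2), the relative variance of Eq. 1 does not decrease with the intensity, so some averaging is needed. Assign the points independently and uniformly to $m$ groups $\Phi_1,\dots,\Phi_m$, and define the *split estimator*

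$$\hat\lambda_m=\sum_{i=1}^m\hat\lambda(\cdot;\Phi_i).\tag{2}$$

It preserves mass exactly, and $m=1$ gives back Eq. 1. It is a variant of the resample-smoothed estimator of Moradi et al. (2019),

$$\frac mM\sum_{i=1}^M\hat\lambda(\cdot;\Phi^{(i)}),\tag{3}$$

where the $\Phi^{(i)}$ are conditionally independent thinnings of $\Phi$ with retention probability $1/m$.

To choose $m$, we use the minimum distance method (Yatracos 1985; Devroye and Lugosi 2001). Divide $\Phi$ by fair coin tosses into $\Phi'$ and $\Phi''$. Let $\psi_1,\dots,\psi_J$ be the split estimators computed from $\Phi'$ for the values $m=1,2,4,\dots$ with $m\le\#\Phi'+1$. Select a $\psi_i$ that minimises

$$D_i=\max_B\Big|\int_B\psi_i-\#(\Phi''\cap B)\Big|,$$

where $B$ runs through the sets $\{\psi_j>\psi_l\}$. Repeat with the halves exchanged and add the two selected functions. The result, $\hat\lambda_*$, preserves mass and has no tuning parameter.

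## 3 Bias and Risk of Tessellation Based Estimators

For $d\ge3$, define the *roughness* of $\lambda$ as the total variation of a distributional Hessian,

$$\mathcal R(\lambda)=\int_{\mathbb R^d}\big|\nabla^2\lambda^{1-2/d}\big|.\tag{4}$$

In the plane, the logarithm replaces the power and only the Laplacian is needed. Suppose that $\log\lambda$ is locally integrable and that $\kappa=-(2\pi)^{-1}\Delta\log\lambda$ is a finite signed measure. Up to a constant, $\kappa$ is the curvature of the metric $\lambda|dx|^2$ (Reshetnyak 1993), and a peak $|x-z|^{-\alpha}$ corresponds to an atom of size $\alpha$ at $z$. Set

$$K(\lambda)=|\kappa|(\mathbb R^2),\qquad\Gamma(\lambda)=\sup_{z\in\mathbb R^2,\ t>0}\frac1{t^2}\int\lambda(x)\,1\{\lambda(x)|x-z|^2\le t^2\}\,dx,\tag{5}$$

and $\mathcal R(\lambda)=\Gamma(\lambda)K(\lambda)^2$. In any dimension, $\mathcal R=\infty$ if the relevant derivative is not a finite measure. The factor $\Gamma$ can be infinite only in borderline cases.

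**Lemma 2** *Let $d=2$, let $\lambda$ be integrable and let $K(\lambda)<\infty$. Then, almost everywhere,*

$$\log\lambda(x)=\mathrm{const}-\int\log\frac{|x-z|}{1+|z|}\,\kappa(dz).\tag{6}$$

*Moreover, $\kappa(\{z\})\le2$ for all $z$ and $\kappa(\mathbb R^2)\ge2$. If all these inequalities are strict, then $\Gamma(\lambda)<\infty$.*

In every dimension, $\mathcal R$ is unchanged when the point process is moved or rescaled, and

$$\mathcal R(t\lambda)=t^{1-2/d}\,\mathcal R(\lambda),\qquad t>0.\tag{7}$$

**Theorem 1** *Let $d\ge2$, let $g$ be admissible, and let $\lambda$ be integrable with $\mathcal R(\lambda)<\infty$. Let $m\ge1$.*

*(a) If $\Phi$ is a Poisson process, then*

$$\|\mathbb E\hat\lambda_m-\lambda\|_1\le C\,m^{2/d}\,\mathcal R(\lambda),\tag{8}$$

$$\mathbb E\|\hat\lambda_m-\lambda\|_1\le C\big\{n\,m^{-1/2}+m^{2/d}\,\mathcal R(\lambda)\big\}.\tag{9}$$

*Both bounds also hold for the estimator in Eq. 3 if $M\ge m$.*

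*(b) Let $\Phi$ be the union of $mk$ independent copies of a point process whose pair correlation function is at most $G$, and assume $\Phi$ is almost surely in general position. If each group in Eq. 2 consists of $k$ of the copies, then both bounds hold with $C(1+G)n/k$ added.*

*(c) If only the points in an open set $A$ are used, then (a) and (b) hold for the estimation of $\lambda1_A$ with the further term*

$$C\int_A\lambda(x)\exp\big\{-c\,\mathrm{dist}(x,A^c)\,(\lambda(x)/m)^{1/d}\big\}\,dx.$$

With $m=1$, Eq. 8 is an inhomogeneous counterpart of Van Lieshout's unbiasedness theorem for the ordinary DTFE. For a fixed shape $f$ of finite roughness, the total bias amounts to $O(n^{1/3})$ points in three dimensions and to $O(1)$ points in the plane. In (b), for a fixed law of the copies, the extra term is of order $m$. This is no larger than the order $m^{2/d}n^{1-2/d}$ of the main bias term.

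Let $\mathcal F(L)$ be the class of probability densities with $\mathcal R(f)\le L$, and put

$$\rho_n(L)=L^{d/(d+4)}\,n^{-2/(d+4)}.$$

**Theorem 2** *Let $d\ge2$, let $g$ be admissible, and let $\Phi$ be a Poisson process on $\mathbb R^d$ with intensity function $\lambda=nf$.*

*(a) For all $L\ge1$ and $n>0$,*

$$\sup_{f\in\mathcal F(L)}n^{-1}\,\mathbb E\|\hat\lambda_*-\lambda\|_1\le C\rho_n(L).$$

*(b) There is an $L_0=L_0(d)$ such that, for $L_0\le L\le n^{2/d}$, the same supremum for any estimator is at least $c\rho_n(L)$ if $d\ge3$, and at least $c\rho_n(L^{1/2})$ if $d=2$.*

Thus $\hat\lambda_*$ attains the minimax rate in $n$ for all $d\ge2$. For $d\ge3$, its dependence on $L$ is optimal too.

## 4 Example: Power Law Peaks

Consider the densities

$$f_{\alpha,\beta}(x)\propto|x|^{-\alpha}(1+|x|^2)^{-\beta/2},\qquad0\le\alpha<d<\alpha+\beta.\tag{10}$$

The conditions on the exponents are those of integrability at the origin and at infinity. For $d\ge3$, the Hessian in Eq. 4 is $O(|x|^{-2-\alpha(1-2/d)})$ near the origin and $O(|x|^{-2-(\alpha+\beta)(1-2/d)})$ at infinity, hence integrable. For $d=2$, $\kappa$ is an atom of size $\alpha$ plus a smooth measure of mass $\beta$, so Lemma 2 applies. All these densities therefore have finite roughness, as do their finite mixtures.

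**Lemma 3** *Let $\lambda=\lambda_1+\dots+\lambda_J$ with integrable summands. If $d\ge3$, then $\mathcal R(\lambda)\le C\sum\mathcal R(\lambda_j)$. If $d=2$, then $K(\lambda)\le2\sum K(\lambda_j)$ and $\Gamma(\lambda)\le\sum\Gamma(\lambda_j)$.*

Suppose $\lambda$ consists of $J$ clusters of a fixed shape (10), with expected sizes $n_j$. Then $\mathcal R(\lambda)$ is at most a multiple of $\sum n_j^{1-2/d}$ for $d\ge3$, and of $J^3$ for $d=2$. The centres and radii of the clusters play no role.

We now turn to the other estimators reviewed by Van Lieshout (2012). For a bounded integrable kernel $\psi$, not necessarily non-negative, let

$$\hat\lambda_{K,h}(x_0)=\sum_{x\in\Phi}h^{-d}\psi\big((x_0-x)/h\big).$$

Let $\hat\lambda_{NN,j}(x_0)=j/(\omega_dr^d)$, where $r$ is the distance from $x_0$ to the $j$-th nearest point of $\Phi$. The latter estimator is not integrable, so we count its error on the unit ball only.

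**Theorem 3** *Let $d\ge2$, let $\Phi$ be a Poisson process with intensity function $\lambda=nf$, and take $L_0=L_0(d)$ large enough.*

*(a) For every $n$,*

$$\sup_{f\in\mathcal F(L_0)}n^{-1}\,\mathbb E\inf_{h>0}\|\hat\lambda_{K,h}-\lambda\|_1\ge\tfrac18.$$

*For each $\gamma>0$ there is a single $f$ of finite roughness for which the quantity under the supremum is at least $c(\psi,\gamma)\,n^{-\gamma}$ for all $n\ge1$.*

*(b) There is an $f\in\mathcal F(L_0)$ such that, for large $n$ and all $1\le j\le cn$,*

$$n^{-1}\,\mathbb E\int_{b_1}|\hat\lambda_{NN,j}-\lambda|\ge c\,n^{-2/(d+4)}(\log n)^{d/(d+4)}.$$

In (a), the bandwidth may be chosen with knowledge of both the data and $\lambda$. Part (b) shows that adapting to the local scale is not enough for optimality, since the nearest neighbour estimator does so too.

## 5 Discussion

On classes that contain all integrable power law peaks, the three kinds of estimator are strictly ordered. Fixed bandwidth kernels fail, nearest neighbours miss the optimal rate by at least a power of $\log n$, and split tessellation estimators attain it. The proof uses only (W1)–(W4), so it also covers variable bandwidth estimators that satisfy these conditions.

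Several restrictions remain. In the plane, the two bounds in Theorem 2 differ in their dependence on $L$. Finite planar roughness also excludes Gaussian tails and compact supports, both of which are allowed for $d\ge3$. The edge term in Theorem 1(c) dominates the bias bound when $\lambda$ stays positive at a smooth boundary, and we claim no optimality in that case. Finally, Theorem 1(b) needs replicates, and a single realisation of a general dependent process is not covered.

## Appendix A: Proof of Theorem 1

### A.1 Perturbations of the unit Poisson process

Write $\Pi_\mu$ for a Poisson process with intensity function $\mu$. Let $\tau(\varphi)$ be the least integer $r\ge1$ for which $\varphi$ is $r$-dense; this is a radius of stabilisation in the spirit of Penrose and Yukich (2001). Put $F_r=F\,1\{\tau=r\}$. By (W3), $F_r$ depends only on $\varphi\cap b_r$. Dense patterns have more than $d$ points (see the proof of Lemma 1), so (W2) applies to them.

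A pattern that is not $r$-dense misses one of a bounded number of fixed balls of radius $\theta r/2$. Hence $\mathbb P(\tau(\Pi)\ge r)\le Ce^{-cr^d}$. Adding a point cannot increase $\tau$. For bounded complex $\phi$, let

$$L_r(\phi)=e^{-\int_{b_r}\phi}\prod_{y\in\Pi\cap b_r}(1+\phi(y)),\qquad\Theta_r(\phi)=\mathbb E[L_r(\phi)F_r(\Pi)].$$

Then $\Theta_r(\mu-1)=\mathbb EF_r(\Pi_\mu)$, and

$$\mathbb E|L_r(\phi)|^s=\exp\int_{b_r}\big(|1+\phi|^s-1-s\,\mathrm{Re}\,\phi\big).$$

Apply Hölder's inequality to the three factors $F$ (or $F^2$), $1\{\tau(\Pi)\ge r\}$ and $L_r$. By (W4), there is a $\delta_0\in(0,1/4]$ such that

$$\mathbb E\big[|L_r(\phi)|\,\{F_r(\Pi)+F_r(\Pi)^2+F_r(\Pi\cup\{y\})\}\big]\le Ce^{-cr^d}\tag{11}$$

for all $y$, whenever $|\phi|\le2\delta_0$ on $b_r$.

Put $\epsilon_0=\delta_0/3$, and let $\epsilon,T\ge0$ satisfy $\epsilon T\le\epsilon_0$. Call $\mu$ an *$(\epsilon,T)$-profile* if

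$$\big|\mu(y)-1-v\cdot y-\tfrac12y^\top Qy\big|\le\epsilon^3|y|^3\quad\text{on }b_T$$

for a vector $v$ and a symmetric matrix $Q$ with $|v|\le\epsilon$ and $|Q|\le\epsilon^2$. Call it *balanced* if, in addition, $\mathrm{tr}\,Q=2|v|^2/d$.

**Lemma 4** *For a balanced $(\epsilon,T)$-profile, $\big|\sum_{r\le T}\mathbb EF_r(\Pi_\mu)-1\big|\le C(\epsilon^3+e^{-cT})$.*

*Proof* We may assume $T\ge1$. The map $z\mapsto\Theta_r(z\phi)$ is entire. Expanding $L_r$ shows that its first two Taylor coefficients are a linear form $\Theta_r'(\phi)$ and a quadratic form $\Theta_r''(\phi)$. Let $\|\phi\|$ be the supremum of $|\phi|$ on $b_r$. By Eq. 11 and Cauchy's estimates, the two forms are bounded by $Ce^{-cr^d}\|\phi\|$ and $Ce^{-cr^d}\|\phi\|^2$. If $\|\phi\|\le\delta_0$, the remainder at $z=1$ is at most $Ce^{-cr^d}\|\phi\|^3$.

By (W2), both forms are invariant under orthogonal maps. Hence

$$\Theta_r'(v\cdot y)=0,\qquad\Theta_r'(\tfrac12y^\top Qy)=a_r\,\mathrm{tr}\,Q,\qquad\Theta_r''(v\cdot y)=a_r'|v|^2,$$

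with $|a_r|+|a_r'|\le Ce^{-cr^d}$. For any profile and $r\le T$, we have $\|\mu-1\|\le3\epsilon r\le\delta_0$, and all further terms are $O(\epsilon^3r^3e^{-cr^d})$. The Mecke formula, stationarity and (W1) give

$$\sum_r\Theta_r(0)=\mathbb EF(\Pi)=\int\mathbb Eg(-x;0,\Pi\cup\{0\})\,dx=1.$$

With $a=\sum a_r$ and $a'=\sum a_r'$, every profile therefore satisfies

$$\sum_{r\le T}\Theta_r(\mu-1)=1+a\,\mathrm{tr}\,Q+a'|v|^2+O(\epsilon^3+e^{-cT}).\tag{12}$$

It remains to show that $a'=-2a/d$. Take a smooth, non-constant, $\mathbb Z^d$-periodic function $w$ with $|w-1|\le\delta_0/4$. Rescale $\Pi_{tw}$ about $x$ so that its intensity at $x$ becomes one. Apply Eq. 12 with $\epsilon$ of order $t^{-1/d}$ and $T=\epsilon_0/\epsilon$, and use Eq. 11 for $r>T$. As $t\to\infty$, uniformly in $x$,

$$\mathbb E\hat\lambda(x;\Pi_{tw})=tw+t^{1-2/d}\big\{a\,w^{-2/d}\Delta w+a'\,w^{-1-2/d}|\nabla w|^2\big\}+O(t^{1-3/d}).$$

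The function $tw(x)\,\mathbb Eg(x_0;x,\Pi_{tw}\cup\{x\})$ is invariant under joint integer shifts of $x_0$ and $x$. Its integral is therefore the same whether $x_0$ or $x$ is confined to the unit cube. This is the mass transport principle (cf. Last and Thorisson 2009). By (W1), it says that $\mathbb E\hat\lambda$ and $tw$ have equal integrals over the cube. So the term in braces integrates to zero, and integration by parts gives $2a/d+a'=0$. ∎

### A.2 A minorant

Let $\Xi$ be a Poisson process with intensity function $\nu$, and put $\gamma=0$. Alternatively, let $\Xi$ be the union of $k$ independent copies of a process with intensity function $\nu/k$ and pair correlation at most $G$, and put $\gamma=(1+G)/k$.

**Lemma 5** *There is a $c_0>0$ with the following property. For every balanced $(\epsilon,T)$-profile $\mu$, there is a function $\zeta$ of the pattern with $0\le\zeta\le\sum_rF_r$, $\mathbb E\zeta(\Xi)^2\le C$ and*

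$$\mathbb E\zeta(\Xi)\ge1-C\Big\{\gamma+\epsilon^3+e^{-c_0T}+\int_{b_T}e^{-c_0|y|}\,|\nu-\mu|(y)\,dy\Big\}.\tag{13}$$

*Proof* For $r\le T$, let $P_r$ and $P_r'$ be the laws of $\Xi\cap b_r$ and $\Pi_\mu\cap b_r$. For a pattern $\varphi$ of $j$ points in $b_r$, put

$$Y_r(\varphi)=\int_{b_r}(\nu-\mu)_++\sum_{y\in\varphi}\Big(1-\frac{\nu(y)}{\mu(y)}\Big)_++C\gamma\,(j+r^d)^2.$$

We claim that $dP_r\ge(1-Y_r)_+\,dP_r'$. In the Poisson case the likelihood ratio is $e^{-\int(\nu-\mu)}\prod(\nu/\mu)$, and the claim follows from the inequality $\prod(1-t_i)_+\ge1-\sum t_i$ for $t_i\ge0$.

In the second case we may assume $\int_{b_r}(\nu-\mu)_+<1$, so that $\beta=k^{-1}\int_{b_r}\nu\le Cr^d/k$. A single copy misses $b_r$ with probability at least $1-\beta$. It has exactly one point there, located in $dy$, with probability at least $k^{-1}\nu(y)(1-G\beta)\,dy$. Consider the outcomes in which no copy has two points in $b_r$. They show that $P_r$ dominates the law of $\Pi_\nu\cap b_r$ multiplied by

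$$e^{k\beta}(1-\beta)_+^k\,(1-G\beta)_+^j\prod_{i<j}(1-i/k)_+\ \ge\ 1-k\beta^2-Gj\beta-j^2/k.$$

Together with the Poisson case, this proves the claim.

Let $w_r\in[0,1]$ be the density of $(1-Y_r)_+P_r'$ with respect to $P_r$, and set $\zeta=\sum_{r\le T}F_rw_r$. The $F_r$ have disjoint supports, so $\mathbb E\zeta(\Xi)^2\le\sum_{r\le T}\mathbb EF_r(\Pi_\mu)^2\le C$. Also,

$$\mathbb E\zeta(\Xi)\ge\sum_{r\le T}\mathbb E[F_r(1-Y_r)](\Pi_\mu).$$

Apply the Mecke formula to the second term of $Y_r$ and the Cauchy–Schwarz inequality to the third. Eq. 11 then gives

$$\mathbb E[F_rY_r](\Pi_\mu)\le Ce^{-cr^d}\Big(\gamma+\int_{b_r}|\nu-\mu|\Big).$$

Sum over $r$ and use Lemma 4. ∎

### A.3 Reduction to a deterministic inequality

Let $\mathcal E(\nu)$ be the infimum, over all $\epsilon$, $T$ and balanced profiles, of the last three terms in braces in Eq. 13. Taking $\epsilon=T=0$ shows that $\mathcal E\le1$. Also, $|\mathcal E(\nu)-\mathcal E(\nu')|\le\|\nu-\nu'\|_1$. Where $\lambda(x)>0$, put

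$$h(x)=\lambda(x)^{-1/d},\qquad\lambda_x(y)=\frac{\lambda(x+h(x)y)}{\lambda(x)}.$$

In Sections A.4 and A.5 we prove that

$$\mathcal D(\lambda):=\int\lambda(x)\,\mathcal E(\lambda_x)\,dx\le C\,\mathcal R(\lambda).\tag{14}$$

Assume this for now. Fix $x$ with $\lambda(x)>0$, and rescale the groups about $x$ so that each has intensity one there. They become independent copies $\Xi_i$ of a process as in Lemma 5, with $\nu=(\lambda/m)_x$. By (W2), $\hat\lambda_m(x)\ge\lambda(x)\,m^{-1}\sum_i\zeta(\Xi_i)$, and the average has variance at most $C/m$. Hence

$$(\lambda(x)-\mathbb E\hat\lambda_m(x))_+\le C\lambda(x)\{\gamma+\mathcal E(\nu)\},$$

$$\mathbb E(\lambda(x)-\hat\lambda_m(x))_+\le C\lambda(x)\{m^{-1/2}+\gamma+\mathcal E(\nu)\}.$$

The same holds for Eq. 3. Indeed, given $\Phi$, the value of $\zeta$ on one thinning has the same expectation as $m^{-1}\sum_i\zeta(\Xi_i)$. The average over $M$ thinnings therefore has variance at most $C(1/m+1/M)$.

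Now use Scheffé's identity $\|\psi-\lambda\|_1=2\int(\lambda-\psi)_++\int\psi-n$. For our estimators, $\mathbb E\int\psi=n$ by (W1). Integrating the two bounds, and noting that $m\mathcal D(\lambda/m)\le Cm^{2/d}\mathcal R(\lambda)$ by Eqs. 7 and 14, proves (a) and (b).

A profile remains a profile when $T$ is decreased. So replacing $\lambda$ by $\lambda1_A$ increases $\mathcal E(\lambda_x)$, for $x\in A$, by at most $\exp\{-c_0\,\mathrm{dist}(x,A^c)/h(x)\}$. Applied to $\lambda/m$, this proves (c).

### A.4 Proof of Eq. 14 for $d\ge3$

Put $q=d/(d-2)$ and $u=\lambda^{1/q}\in L^q$. Gaussian mollification of $u$ does not increase $\mathcal R$. It gives a sequence of intensity functions that tends to $\lambda$ in $L^1$ and almost everywhere. The rescaled functions $\lambda_x$ then converge in $L^1$ for almost every $x$ with $\lambda(x)>0$. By Fatou's lemma, we may thus assume that $u$ is smooth and positive, with $\nabla u\in L^q$.

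*Local approximation.* Fix $x$. Let $u_x=\lambda_x^{1/q}$, let $\ell(y)=1+\nabla u_x(0)\cdot y$, and let $s=s(x)=|\nabla u_x(0)|$. Since $u(x)=h^{2-d}$,

$$H(r):=\int_{b_r}|\nabla^2u_x|=\int_{b(x,rh)}|\nabla^2u|.$$

The rescaling also preserves $L^q$ norms. Put $I(r)=\int_{b_r}|y|^{1-d}|\nabla^2u_x(y)|\,dy$. Taylor's formula along rays gives $\int_{b_r}|u_x-\ell|\le r^{d+1}I(r)$. The Sobolev–Poincaré inequality, applied twice, gives an affine function $P=P_r$ with

$$\|u_x-P\|_{L^q(b_r)}\le CH(r).\tag{15}$$

For the affine function $P-\ell$, the $L^q(b_r)$ norm is at most $Cr^{-2}$ times the $L^1(b_r)$ norm. As $H(r)\le r^{d-1}I(r)$, it follows that

$$\|u_x-\ell\|_{L^q(b_r)}\le Cr^{d-1}I(r).\tag{16}$$

Let $\delta=\delta(d)$ be small, and let $S=S(x)$ be the least $r>0$ with $H(r)=\delta\min(1,r^{d-1/2})$. It is positive because $H(r)=O(r^d)$. For $r\le S$, integration by parts gives $I(r)\le C\delta\min(1,r^{1/2})$. We claim that, for $r\le S$,

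$$|P(0)-1|\le\tfrac14,\qquad r|\nabla P|\le4.\tag{17}$$

With $r_0=\min(r,1)$, Eqs. 15 and 16 give $\|P-\ell\|_{L^q(b_{r_0})}\le C\delta r_0^{d-2}$, which implies the first bound. If the second failed, $P$ would be below $-1/2$ on a fixed fraction of $b_r$. Since $u_x\ge0$, the left side of Eq. 15 would be at least $cr^{d-2}$, whereas $H(r)\le\delta r^{d-2}$. This is impossible for small $\delta$.

Consequently, for $r\le S$,

$$\int_{b_r}\lambda_x\le Cr^d,\qquad\tfrac12\le P\le\tfrac32\ \text{ on }b_{r/16}.\tag{18}$$

The lower bound on $P$, Eq. 15 and $u\in L^q$ show that $S<\infty$.

Let $T=T(x)$ be the integer part of $\min(S/48,\epsilon_1/s)$, for a small constant $\epsilon_1$. Then $\mu=\ell^q$ is a $(Cs,T)$-profile. It is balanced, because $(q-1)/q=2/d$. We have $|\lambda_x-\mu|\le C(|u_x-\ell|+|u_x-\ell|^q)$ on $b_T$, and $q\le3$. So Eq. 16 gives $\int_{b_r}|\lambda_x-\mu|\le Cr^{3d}I(r)$ for $1\le r\le T$. With $\chi(y)=|y|^{1-d}e^{-c_0|y|/2}$, summation over integer $r$ yields

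$$\mathcal E(\lambda_x)\le C\Big\{\min(1,s^3)+e^{-cS}+\int_{b_T}\chi\,|\nabla^2u_x|\Big\}.\tag{19}$$

This also holds if $T=0$, since $\mathcal E\le1$. We integrate the three terms against $\lambda(x)\,dx$.

*First term.* The following computation is an endpoint relative of the square root inequality of Lions and Villani (1995). We have $s=|\nabla u|\,u^{-\vartheta}$ with $\vartheta=(d-1)/(d-2)$, and $\lambda s^2=|\nabla u|^2/u$. Consider the locally Lipschitz vector field $X=s(1+s)^{-1}\nabla u$. Writing $e=\nabla u/|\nabla u|$,

$$\mathrm{div}\,X=\frac s{1+s}\,\Delta u+\frac s{(1+s)^2}\,e^\top(\nabla^2u)\,e-\vartheta\,\frac{\lambda s^3}{(1+s)^2}.$$

Therefore $\frac14\vartheta\lambda\min(1,s^3)\le C|\nabla^2u|-\mathrm{div}\,X$. Integrate against a cut-off function that equals one on $b_t$, vanishes outside $b_{2t}$ and has gradient $O(1/t)$. By the Hölder and Sobolev inequalities, the divergence contributes at most

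$$Ct^{-1}\int_{b_{2t}}|\nabla u|\le C\|\nabla u\|_{L^{d/(d-1)}}\le C\mathcal R(\lambda).$$

Letting $t\to\infty$ gives $\int\lambda\min(1,s^3)\le C\mathcal R(\lambda)$.

*Second term.* Let $t\ge1$. If $S(x)\le t$, then by Eq. 18 the ball $B=b(x,Sh)$ satisfies

$$\int_B\lambda\le CS^d\le Ct^d\min(1,S^{d-1/2})=Ct^d\delta^{-1}\int_B|\nabla^2u|.$$

By the Besicovitch covering theorem, any bounded part of $\{S\le t\}$ is covered by such balls with bounded overlap. So $\int_{\{S\le t\}}\lambda\le Ct^d\mathcal R(\lambda)$. Summing over integer $t$ gives $\int\lambda e^{-cS}\le C\mathcal R(\lambda)$.

*Third term.* Let $X_z=\{x:|z-x|<T(x)h(x)\}$. By Fubini's theorem, the integral of this term equals

$$\int|\nabla^2u(z)|\int_{X_z}h(x)^{-d}\,\chi\Big(\frac{z-x}{h(x)}\Big)\,dx\,dz.$$

Since $\chi$ is integrable and radially decreasing, it suffices to show that $h$ varies by at most a constant factor on $X_z$.

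Let $x,x'\in X_z$, and mark quantities belonging to $x'$ with a prime. Suppose $S'h'\le Sh$. Then $B'=b(x',S'h'/48)$ lies in $b(x,Sh/16)$. By Eqs. 15 and 18, $u$ is within $C\delta$, in $L^q(B')$, of two functions. One takes values in $[\frac12,\frac32]\,u(x)$ and the other in $[\frac12,\frac32]\,u(x')$. Since $T'\ge1$, we have $u(x')|B'|^{1/q}\ge\omega_d^{1/q}$. For small $\delta$ this forces $1/4\le u(x)/u(x')\le4$, as required. Eq. 14 follows.

### A.5 Proof of Eq. 14 for $d=2$

Identify $\mathbb R^2$ with $\mathbb C$. Write $K=K(\lambda)$, which is at least $2$ by Lemma 2. Let $\kappa_x$ be the image of $\kappa$ under $z\mapsto(z-x)/h(x)$, and define

$$\sigma_1=\int\frac{|\kappa_x|(d\xi)}{|\xi|},\qquad\sigma_2=\int_{|\xi|>1}\frac{|\kappa_x|(d\xi)}{|\xi|^2},\qquad\sigma_3=\int\frac{|\kappa_x|(d\xi)}{\max(|\xi|,|\xi|^3)}.$$

These are finite for almost every $x$. By Eq. 6, $\log\lambda_x(y)=-\int\log|1-y/\xi|\,\kappa_x(d\xi)$. Put

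$$P(y)=\mathrm{Re}\int_{|\xi|>1}\Big(\frac y\xi+\frac{y^2}{2\xi^2}\Big)\kappa_x(d\xi),\qquad\eta=\sigma_1+\sigma_2^{1/2},\qquad T=\lfloor\epsilon_1/\eta\rfloor,$$

with $\epsilon_1$ small. Then $\mu=e^P$ is a $(C\eta,T)$-profile, and it is balanced because $P$ is harmonic.

Let $1\le r\le T$. The function $-\log|1-y|-\mathrm{Re}(y+y^2/2)$ has $L^2(b_t)$ norm at most $Ct^4$ for all $t>0$. For $|\xi|\le1$, the function $\log|1-y/\xi|$ has $L^2(b_r)$ norm at most $Cr^2/|\xi|$. By scaling and Minkowski's inequality,

$$\|\log\lambda_x-P\|_{L^2(b_r)}\le Cr^4\sigma_3.$$

Separating $|\xi|\ge2r$ from $|\xi|<2r$, we also find on $b_r$ that

$$\log\lambda_x(y)\le3r\sigma_1+\int_{b_{2r}}\log\frac{3r}{|y-\xi|}\,|\kappa_x|(d\xi).$$

Here $|\kappa_x|(b_{2r})\le2r\sigma_1\le1/2$. Jensen's inequality, used as in Brezis and Merle (1991), bounds $\lambda_x(y)^2$ by $C$ times an average of $3r/|y-\xi|$ over $\xi$. So $\|\lambda_x\|_{L^2(b_r)}\le Cr$.

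Now $|\lambda_x-\mu|\le|\log\lambda_x-P|\max(\lambda_x,\mu)$, and the Cauchy–Schwarz inequality gives $\int_{b_r}|\lambda_x-\mu|\le Cr^5\sigma_3$. Hölder's inequality gives $\sigma_2^{3/2}\le K^{1/2}\sigma_3$. Hence

$$\mathcal E(\lambda_x)\le C\{\min(1,\sigma_1^3)+K^{1/2}\sigma_3\}.$$

By the definition of $\Gamma=\Gamma(\lambda)$, for every $z$ and every non-increasing $\phi\ge0$,

$$\int\lambda(x)\,\phi\big(|x-z|/h(x)\big)\,dx\le\Gamma\int_0^\infty2t\,\phi(t)\,dt.\tag{20}$$

Integrating Eq. 20 against $|\kappa|(dz)$ gives $\int\lambda\sigma_3\le4\Gamma K$.

Finally, write $\sigma_1=\sigma'+\sigma''$, the contributions of $|\xi|\le K$ and $|\xi|>K$. Then $\min(1,\sigma_1^3)\le8(\sigma'+\sigma''^3)$, and by Hölder's inequality

$$\sigma''^3\le K^2\int\max(K,|\xi|)^{-3}\,|\kappa_x|(d\xi).$$

Eq. 20 gives $\int\lambda\sigma'\le2\Gamma K^2$ and $\int\lambda\sigma''^3\le3\Gamma K^2$. Thus $\mathcal D(\lambda)\le C\Gamma K^2$, and Theorem 1 is proved. ∎

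## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1* Properties (W1) and (W2) are immediate. Let $\varphi$ be $r$-dense with $\theta=1/4$. An empty open ball whose closure contains a point $x$ with $|x|\le r/2$ has radius less than $r/4$. Otherwise it could be shrunk towards $x$ to an empty ball of radius $r/4$ inside $b_r$.

The same is true for $\varphi\cap b_r$, whose convex hull therefore contains $b_{r/2}$. A Delaunay cell containing $0$ thus has its vertices in $b_{r/2}$, and all cells at these vertices have their circumballs inside $b_r$. Likewise, a Voronoi cell containing $0$ lies in $b_{r/2}$ and is determined by the points in $b_r$. This proves (W3).

For both versions of the DTFE, $F\le(d+1)/|D|$, where $D$ is the Delaunay cell containing $0$. In $\Pi\cup\{y\}$, this cell either is a cell of $\Pi$ or has $y$ as a vertex. Let $D_*$ be the typical Poisson–Delaunay cell. Then $\mathbb E|D|^{-2p}$ for $\Pi$ is a multiple of $\mathbb E|D_*|^{1-2p}$. The expected sum of $|D'|^{-p}$ over the cells $D'$ at $y$ is a multiple of $\mathbb E|D_*|^{-p}$.

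By Miles' formula (Schneider and Weil 2008, Theorem 10.4.4), $|D_*|$ is distributed as $r^dV$. Here $V$ is the volume of the simplex spanned by $d+1$ unit vectors, and the joint density of $r$ and these vectors is proportional to $r^{d^2-1}e^{-\omega_dr^d}V$. As $V$ is the modulus of a non-zero analytic function on a compact connected manifold, small negative powers of $V$ are integrable. Since $d\ge2$, $\mathbb E|D_*|^{-s}$ is finite for $s$ slightly above one, and (W4) follows.

For the Voronoi estimator, let $r_1<r_2$ be the distances from $x$ to its two nearest points in $\Pi$, and let $e$ be the direction of the nearest. The set $\{z:|z|<r_2/2,\ |z\cdot e|<r_1/2\}$ is symmetric. The half of it where $z\cdot(y-x)\le0$, shifted by $x$, lies in $C(x\mid\Pi\cup\{x,y\})$. So this cell has volume at least $cr_1r_2^{d-1}$.

The joint density of $r_1$ and $r_2$ is proportional to $(r_1r_2)^{d-1}e^{-\omega_dr_2^d}$. Hence the reciprocal volume has moments of every order below $2$, uniformly in $x$ and $y$. By the Mecke formula, $\mathbb EF(\Pi)^{2p}=\mathbb E|C(0\mid\Pi\cup\{0\})|^{1-2p}$ and

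$$\mathbb EF(\Pi\cup\{y\})^p\le\mathbb E|C(y\mid\Pi\cup\{y\})|^{-p}+\int\mathbb E\big[|C(x\mid\Pi\cup\{x,y\})|^{-p}\,1\{\Pi\cap b_{|x|}=\emptyset\}\big]\,dx.$$

For $p=5/4$, both are bounded, the second by Hölder's inequality. ∎

*Proof of Lemma 2* The difference between $\log\lambda$ and the potential in Eq. 6 is harmonic. Average it over $b(x,1+|x|)$. The average of $\log\lambda$ is at most $\log(n/\pi)$ by Jensen's inequality, and that of the potential is $O(\log(2+|x|))$. A harmonic function with a logarithmic upper bound is constant, which proves Eq. 6.

Fix $z$ and write $x=z+e^{t+i\alpha}$. Decompose

$$\log\{\lambda(x)|x-z|^2\}=\phi(t)+\xi(t,\alpha),$$

where $\phi$ is the mean over $\alpha$. By Eq. 6, $\phi'(t)=2-\kappa(b(z,e^t))$ almost everywhere. Jensen's inequality gives $2\pi\int e^\phi\,dt\le n$. Letting $t\to\mp\infty$ yields $\kappa(\{z\})\le2\le\kappa(\mathbb R^2)$.

The function $\xi$ is a $\kappa$-integral of terms $-\log|1-\varrho e^{i(\alpha-\alpha')}|$ with $0\le\varrho\le1$. With $\eta=1/(2K)\le1$, Jensen's inequality gives $\int e^{\eta|\xi|}\,d\alpha\le C$. So, for any real $a$,

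$$e^{-a}\int\lambda\,1\{\lambda|x-z|^2\le e^a\}\,dx\le\iint e^{-\eta|\phi+\xi-a|}\,d\alpha\,dt\le C\int e^{-\eta|\phi(t)-a|}\,dt.$$

Suppose the inequalities are strict. Choose $\delta\in(0,1)$ and $r_0,r_1>0$ such that $\kappa^+(b(z,r_0))\le2-\delta$ for all $z$, $\kappa(\mathbb R^2)\ge2+2\delta$ and $|\kappa|(b_{r_1}^c)\le\delta$. Then $\phi'\ge\delta$ for $e^t\le\max(r_0,|z|-r_1)$, and $\phi'\le-\delta$ for $e^t\ge|z|+r_1$. The last integral is therefore at most $4/(\eta\delta)+\log(1+2r_1/r_0)$, whatever $z$ and $a$. ∎

*Proof of Lemma 3* Let $u$ and $u_j$ be the $(1-2/d)$-th powers of $\lambda$ and $\lambda_j$, or their logarithms if $d=2$. Then $u$ is a convex function of $(u_1,\dots,u_J)$ with partial derivatives in $[0,1]$. Mollifying the $u_j$ and passing to the limit gives, as measures,

$$\partial_{ee}u\ge-\sum|\partial_{ee}u_j|\quad(d\ge3,\ |e|=1),\qquad\Delta u\ge-\sum|\Delta u_j|\quad(d=2).$$

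For $d\ge3$, test $\partial_{ee}u$ against a smooth cut-off at scale $t$. The result is at most $C\|u\|_{L^q(b_t^c)}$ in modulus, which tends to zero. So the positive and negative parts have equal mass, and polarisation handles the mixed derivatives.

For $d=2$, $\kappa^+$ has mass at most $\sum K(\lambda_j)$. If $\kappa^-$ had larger mass than $\kappa^+$, the circular means of $\log\lambda$ would eventually increase, contradicting integrability. The bound on $\Gamma$ follows from Eq. 5 and $\lambda\ge\lambda_j$. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2* (a) The relative risk never exceeds $2$, so we may assume $\rho=\rho_n(L)\le1$ and $n\ge64$. The two halves are independent Poisson processes with intensity function $\lambda/2$. Let $D$ be the maximum of $|\#(\Phi''\cap B)-\int_B\lambda/2|$ over the at most $J^2$ sets $B$. Conditioning on the $\psi_j$ gives

$$\mathbb ED\le\sqrt n\,\mathbb EJ\le C\sqrt n\log n\le Cn\rho.$$

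We have $\|\psi_i-\psi_j\|_1\le2(D_i+D_j)$ and $D_j\le\|\psi_j-\lambda/2\|_1+D$. So the selected $\psi_i$ satisfies

$$\|\psi_i-\lambda/2\|_1\le5\min_j\|\psi_j-\lambda/2\|_1+4D.$$

Let $m$ be the largest power of two not exceeding $\rho^{-2}$. Then $m\le n^{2/3}\le n/4$, and by Eqs. 7 and 9 the corresponding split estimator has risk at most $Cn\rho$. It is a candidate unless $\#\Phi'<n/4$. That event has probability at most $8/n$, and on it every candidate has error at most $n$. Adding the bounds for the two halves proves (a).

(b) Let $L'=L$ if $d\ge3$ and $L'=L^{1/2}$ if $d=2$. Put $\rho=\rho_n(L')\le1$ and $M=\lceil(n\rho^2)^{1/d}\rceil$, so that $\rho M^2\le4L'$. Take a smooth positive density $f_0$ that is constant on $[0,1]^d$ and proportional to $|x|^{-2d}$ for large $|x|$. Take a smooth $w\not\equiv0$, supported in $(0,1)^d$, with $\int w=0$ and $|w|\le1/2$. For signs $\xi_i$, $i\in\{0,\dots,M-1\}^d$, let

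$$f_\xi=f_0\Big\{1+c_1\rho\sum_i\xi_i\,w(Mx-i)\Big\}.$$

Then $\mathcal R(f_\xi)\le C(1+c_1L')$ if $d\ge3$. If $d=2$, the same bound holds for $K(f_\xi)$, and $\Gamma(f_\xi)\le3\Gamma(f_0)$. So $f_\xi\in\mathcal F(L)$ when $c_1$ is small and $L_0$ is large.

Changing one sign moves $f_\xi$ by a multiple of $\rho M^{-d}$ in $L^1$, within one cube. The two Poisson laws have Hellinger affinity

$$\exp\Big\{-\frac n2\int\big(\sqrt{f_\xi}-\sqrt{f_{\xi'}}\big)^2\Big\}\ge\exp(-Cn\rho^2M^{-d})\ge c.$$

Assouad's lemma (Tsybakov 2009, Section 2.7) gives the lower bound $c\rho$. ∎

*Proof of Theorem 3* (a) Let $f=(f_0+f_1)/2$, with $f_0=f_{0,2d}$ from Eq. 10. Choose $t$ with $\int_{b_t^c}|\psi|\le1/16$. Choose $v>0$ such that sets of volume at most $v$ have $f_0$-mass at most $1/4$. We work on the event $\#\Phi\le2n$, which has probability at least $1/2$.

If $2n\omega_d(th)^d\le v$, consider the complement of $\bigcup_{x\in\Phi}b(x,th)$. There $\lambda$ has mass at least $3n/8$, while $|\hat\lambda_{K,h}|$ has mass at most $n/8$. For all other $h$, we have $|\hat\lambda_{K,h}|\le C_1n^2$, where $C_1$ depends only on $\psi$ and $d$. Hence

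$$n^{-1}\inf_h\|\hat\lambda_{K,h}-\lambda\|_1\ge\min\Big\{\frac14,\int(f-C_1n)_+\Big\}.$$

Let $f_1$ be a rescaled copy of $f_0$ whose scale tends to zero. By Lemma 3, $\mathcal R(f)$ stays bounded, while the integral tends to $1/2$. This proves the first claim. For the second, take $f_1=f_{\alpha,2d}$ with $\alpha$ close to $d$. The integral is then at least a positive multiple of $n^{1-d/\alpha}$.

(b) If $d\ge3$, let $t(x)=\max(x_1,0)$ and $a=d/(d-2)$. Take $f\propto(tw)^a$, where $w\ge0$ is smooth, compactly supported and equal to one on $b_1$. If $d=2$, let $t(x)=|x|$ and $a=2$. Take $f\propto t^2w$, where $w$ is smooth, positive, equal to one on $b_1$ and equal to $|x|^{-6}$ for large $|x|$. In both cases $\mathcal R(f)<\infty$, and $\Delta f$ is a positive multiple of $f/t^2$ on $b_1\cap\{t>0\}$. Hence, for $x\in b_{1/2}$ and $0<r\le t(x)/2$,

$$\int_{b(x,r)}\lambda\ge\lambda(x)\,\omega_dr^d\,(1+c_2r^2/t^2).$$

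Define $r_0$ by $\lambda(x)\omega_dr_0^d=j$, and suppose $r_0\le t/2$. This holds if $t^{a+d}\ge Cj/n$. Put

$$\eta=c_3(j^{-1/2}+r_0^2/t^2),\qquad r=r_0(1+\eta)^{-1/d},\qquad c_3=\tfrac12\min(1,c_2).$$

The ball $b(x,r)$ then has expected count at least $j-c_3\sqrt j$. It contains $j$ or more points with probability bounded below, uniformly in $j$. In that event $\hat\lambda_{NN,j}(x)\ge(1+\eta)\lambda(x)$.

The quantity $\lambda r_0^2/t^2$ is a constant times $n(j/n)^{2/d}t^{-1}$ if $d\ge3$, and a constant times $j\,t^{-2}$ if $d=2$. Integrating over the admissible $x$ shows that, for $j\le cn$, the relative risk is at least

$$c\big\{j^{-1/2}+(j/n)^{2/d}\log(n/j)\big\}.$$

For $j\le n^{9/10}$ this is at least $c\,(n^{-2/d}\log n)^{d/(d+4)}$. For larger $j$ it is at least $c\,n^{-1/(5d)}$, which is of larger order. ∎
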